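# Sharp truncation conditions for the Hager–Zhang conjugate gradient method and convergence without truncation for quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method of Hager and Zhang is known to satisfy $\liminf\|g_k\|=0$ when the gradient is Lipschitz continuous, the steps satisfy the Wolfe conditions, the level set is bounded, and the update parameter $\beta_k$ is truncated at a level of order $-1/\|d_k\|$. We study how far the last two requirements can be weakened, keeping the first two and assuming that the objective is bounded below. If $\beta_k\ge-\theta_k$ with $0\le\theta_k<1$, and $D_k$ is the diameter of the iterates up to step $k$, we prove that
$$\liminf_{k\to\infty}\|g_k\|\le\frac{3L}{1-\sigma}\limsup_{k\to\infty}\frac{D_k}{\min\{k,\log(1/\theta_k)\}},$$
where $L$ is the Lipschitz constant and $\sigma$ is the Wolfe curvature parameter. For every nonincreasing sequence $\theta_k\in(0,1/8]$, an example in the plane attains this bound up to a factor depending only on $\sigma$. It follows that a threshold which is a nonincreasing function of $\|d_k\|$ and $\|g_k\|$ guarantees convergence on bounded level sets if and only if it tends to zero as $\|d_k\|\to\infty$. For quasiconvex objectives, we prove that $\liminf\|g_k\|=0$ with no truncation and no bound on the level set.

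**Key words.** conjugate gradient method, global convergence, truncation, quasiconvex function, Wolfe conditions

**AMS subject classifications.** 90C06, 90C26, 65K05

## 1. Introduction

We study the global convergence of the Hager–Zhang method [8] for the problem
$$\min\{f(x):x\in\mathbb R^n\}.$$
Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, and $s_k=x_{k+1}-x_k$. Gradients are column vectors and the norm is Euclidean. With stepsizes $\alpha_k>0$, the iteration is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0,\tag{1.1}$$
$$\beta_k=\max\{\beta_k^N,-\psi_k\},\qquad \beta_k^N=\frac{y_k^Tg_{k+1}}{d_k^Ty_k}-2\frac{\|y_k\|^2\,d_k^Tg_{k+1}}{(d_k^Ty_k)^2}.\tag{1.2}$$
We call $\psi_k\in[0,\infty]$ the *threshold*; the choice $\psi_k=\infty$ gives the untruncated method. Unless stated otherwise, the steps satisfy the Wolfe conditions
$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{1.3}$$
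$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.4}$$
with $0<\delta\le\sigma<1$. The method stops at a stationary point, so we assume throughout that $g_k\ne0$ for all $k$. By convergence we mean $\liminf\|g_k\|=0$. Our hypothesis on the objective is the following.

**(A)** The function $f$ is continuously differentiable and bounded below, and $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$ for all $x,z$ in the level set $\mathcal L=\{x:f(x)\le f_0\}$.

The main convergence theorem of Hager and Zhang [8, Thm. 3.2] assumes (A), a bounded level set, and the threshold
$$\psi_k=\frac1{\|d_k\|\min\{\eta,\|g_k\|\}},\qquad\eta>0.\tag{1.5}$$
For the untruncated method, they prove convergence when $f$ is strongly convex [8, Thm. 2.2].

Some restriction is unavoidable. When $g_{k+1}^Td_k=0$ at each step, $\beta_k^N$ equals the Hestenes–Stiefel [9] and Polak–Ribière–Polyak [11, 12] parameters, for which Powell [14] found nonconvergent examples. Gilbert and Nocedal [6] obtained convergence by imposing $\beta_k\ge0$. The threshold (1.5) and the later one of Dai and Kou [3] admit negative values, but keep $|\beta_k|\|d_k\|$ bounded at such steps as long as the gradient norms stay between positive constants. Dai et al. [2] showed by two examples that, for methods of Polak–Ribière type, one can neither discard the bounded level set nor replace $\beta_k\ge0$ by a fixed negative bound. Diao [5] recently gave a nonconvergent example, valid for arbitrary Wolfe parameters $\delta<\sigma$, whose iterates escape to infinity at linear speed. Other work obtains guarantees for nonconvex $f$ through a different line search [7] or through restarts [1], or derives rates under strong convexity [4].

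We locate the boundary between these positive and negative results. Theorem 3.2 replaces both the bounded level set and the threshold (1.5) by one estimate, which compares the diameter of the iterates with $\min\{k,\log(1/\theta_k)\}$ when $\beta_k\ge-\theta_k$. Theorem 4.1 shows that the estimate has the right order. Under (A) and the Wolfe conditions, there are three consequences.

- On a bounded level set, a monotone threshold may tend to zero arbitrarily slowly as $\|d_k\|\to\infty$, but it must tend to zero. This contains [8, Thm. 3.2].
- With a constant threshold $\theta\in(0,1/8]$ and level sets of diameter at most $D$, the worst possible value of $\liminf\|g_k\|$ has exact order $LD/\log(1/\theta)$ for fixed $\sigma$.
- With the original threshold (1.5), the method converges unless the iterates escape to infinity at least linearly in $k$.

Our second result, Theorem 2.4, removes both requirements when $f$ is quasiconvex. For convex $f$, the inequality $\|y_k\|^2\le Ls_k^Ty_k$ gives direct control of $\beta_k^N$; convergence of the related Perry–Shanno method for convex functions goes back to [15]. This inequality fails for quasiconvex functions, since the length of the gradient can vary along a flat part of a level surface. We show that the reciprocal of this length varies affinely there, and that this prevents sustained growth of the directions. The argument also proves convergence of the classical Polak–Ribière–Polyak method with exact line search for quasiconvex functions satisfying (A) with a bounded level set. The classical results for that method assume strong convexity [11] or steps that tend to zero [13].

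We use one result of [8] without proof.

**Theorem 1.1** ([8, Thm. 1.1]). *If $d_k^Ty_k\neq0$ and $d_{k+1}=-g_{k+1}+\beta_kd_k$ with $\beta_k^N\le\beta_k\le\max\{\beta_k^N,0\}$, then $g_{k+1}^Td_{k+1}\le-\frac78\|g_{k+1}\|^2$.*

Every choice (1.2) lies in this range. Hence, if (1.4) holds at each step, induction shows that the iteration is well defined and that
$$a_k:=-g_k^Td_k\ge\tfrac78\|g_k\|^2,\qquad d_k^Ty_k\ge(1-\sigma)a_k>0.\tag{1.6}$$

Section 2 treats quasiconvex functions and section 3 treats general functions. Section 4 constructs the examples that match the estimate of section 3.

## 2. Convergence analysis for quasiconvex functions

The first two lemmas require no convexity and are used again in section 3. The first is the standard descent lemma. We include the proof because the Lipschitz condition is assumed only on $\mathcal L$.

**Lemma 2.1.** *Suppose that (A) holds, $x\in\mathcal L$, and $g=\nabla f(x)$. For every $z$ in the closed ball with center $x-g/L$ and radius $\|g\|/L$,*
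$$f(z)\le f(x)+g^T(z-x)+\tfrac L2\|z-x\|^2\le f(x).\tag{2.1}$$
*In particular,*
$$\|\nabla f(x)\|^2\le2L(f(x)-\inf f)\le\Gamma^2:=2L(f_0-\inf f).\tag{2.2}$$

*Proof.* The ball is the set where $Q(z):=g^T(z-x)+\frac L2\|z-x\|^2\le0$. We may assume that $g\ne0$ and, by continuity, that $Q(z)<0$. Put $z_t=x+t(z-x)$, so that $Q(z_t)<0$ for $0<t\le1$. Let $t$ be the largest number in $[0,1]$ for which the segment $[x,z_t]$ lies in $\mathcal L$. It is positive because $g^T(z-x)<0$. Integration along this segment gives $f(z_t)\le f(x)+Q(z_t)<f_0$, which forces $t=1$. This proves (2.1). Taking $z=x-g/L$ gives (2.2). ∎

The next lemma is a quantitative form of Property (∗) of Gilbert and Nocedal [6]; compare [8, (3.12)].

**Lemma 2.2.** *Suppose that (A) holds, the iterates of (1.1)–(1.2) lie in $\mathcal L$, and each step satisfies (1.4). Then*
$$|\beta_k|\le\tfrac87(w_k+2w_k^2)\le e^{3w_k-1},\qquad w_k=\frac{\|y_k\|}{(1-\sigma)\|g_k\|}.\tag{2.3}$$
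*If $\inf\|g_k\|>0$, then $\beta_k$ and $a_k$ are bounded, and there is a constant $C$ such that*
$$|\beta_k|\le C\|y_k\|,\qquad 1\le C\alpha_k\|d_k\|^2.\tag{2.4}$$
*If in addition each step satisfies (1.3), then $\sum\alpha_k<\infty$.*

*Proof.* Put $\kappa=1/(1-\sigma)$ and $t_k=g_{k+1}^Td_k/d_k^Ty_k$. By (1.6), $1-t_k=a_k/d_k^Ty_k\in(0,\kappa]$. Thus $-\sigma\kappa\le t_k<1$, and
$$\kappa+2|t_k|(1-t_k)\le\kappa+\max\{\tfrac12,2\sigma\kappa^2\}\le2\kappa^2.$$
We have $|\beta_k|\le|\beta_k^N|$ and
$$\beta_k^N=\frac{1-t_k}{a_k}\left(y_k^Tg_k+\|y_k\|^2-2t_k\|y_k\|^2\right).$$
With (1.6), this gives the first inequality in (2.3). The second follows from $e^{3w-1}\ge3w$ when $w\le1/3$, and from $e^{3w-1}\ge(1+9w^2)/2$ when $w\ge1/3$.

Now let $\inf\|g_k\|>0$. By (2.2), $w_k$ is bounded. Hence $\beta_k$ is bounded and $|\beta_k|\le C\|y_k\|$. Also,
$$a_{k+1}=\|g_{k+1}\|^2-\beta_kg_{k+1}^Td_k\le\Gamma^2+|t_k|\,\big|y_k^Tg_{k+1}-2t_k\|y_k\|^2\big|$$
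is bounded. The second inequality in (2.4) follows from $(1-\sigma)a_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$, since $\inf a_k>0$. Finally, (1.3) gives $\delta\sum\alpha_ka_k\le f_0-\inf f$. ∎

We say that $f$ is *quasiconvex on* $\mathcal L$ if $\{x:f(x)\le c\}$ is convex for every $c\le f_0$. In that case,
$$\nabla f(x)^T(z-x)\le0\quad\text{whenever } f(z)\le f(x)\le f_0.\tag{2.5}$$

**Lemma 2.3.** *Suppose that (A) holds and $f$ is quasiconvex on $\mathcal L$. Consider (1.1)–(1.2) with arbitrary thresholds, and suppose that each step satisfies (1.4) and $f_{k+1}<f_k$. If $\alpha_k\to0$, then $\liminf\|g_k\|=0$.*

*Proof.* Assume instead that $\gamma=\inf\|g_k\|>0$. By (2.4), $\|d_k\|\to\infty$. Let $\bar f=\lim f_k$. We pass to a limit of shifted copies of the iteration and show, in five steps, that this limit cannot exist.

I. *The limiting sequences.* Put $v_k=g_k/\|g_k\|$. By Lemma 2.1, the point $z=x_{k+1}+\|g_{k+1}\|(v_k-v_{k+1})/L$ satisfies $f(z)\le f_{k+1}<f_k$. Thus $v_k^T(z-x_k)\le0$ by (2.5), which rearranges to
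$$\|v_{k+1}-v_k\|^2\le\frac{2L\alpha_ka_k}{\|g_k\|\|g_{k+1}\|}\to0.$$

Since $\|d_k\|\to\infty$, infinitely many $k$ satisfy $\|d_l\|\ge\|d_k\|$ for all $l\ge k$. A diagonal argument gives a subsequence of these $k$ along which, for every fixed $j\ge0$,
$$g_{k+j}\to G_jv,\qquad\beta_{k+j}\to b_j,\qquad a_{k+j}/\|g_{k+j}\|^2\to A_j.$$
Here $v$ is a unit vector independent of $j$, and $\gamma\le G_j\le\Gamma$. All later limits in $k$ are taken along this subsequence. By Lemma 2.2 and (1.6), there is a constant $C\ge1$ such that
$$\tfrac78\le A_j\le C,\qquad|b_j|\le C,\qquad|b_j|\le C|G_{j+1}-G_j|.\tag{2.6}$$

For fixed $j$, (1.1) gives $d_{k+j}=\beta_k\cdots\beta_{k+j-1}d_k+O(1)$. Our choice of $k$ therefore implies $|b_0\cdots b_{j-1}|\ge1$. In particular $b_j\ne0$, and so $G_{j+1}\ne G_j$. Define
$$\ell_j=1/G_j,\qquad P_0=\operatorname{sign}(G_1-G_0),\qquad P_{j+1}=b_jP_j.$$
Then
$$|P_j|\ge1\quad\text{for all }j.\tag{2.7}$$

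II. *The ratios of the stepsizes.* By (2.2), the open ball of radius $\rho=(f_0-f_1)/\Gamma$ about any $x_l$ with $l\ge1$ lies in $\mathcal L$. Consequently, if $p_k-x_{k+j}\to0$ and $|h|<\rho$, then
$$\limsup_k|f(p_k+hv)-\bar f-hG_j|\le Lh^2/2.\tag{2.8}$$

Suppose that three sequences $p_k,p_k',p_k''$ differ by $o(1)$ from $x_{k+i},x_{k+i'},x_{k+i''}$, respectively. Suppose also that $p_k'=(1-\lambda_k)p_k+\lambda_kp_k''$, where $\lambda_k\in[0,1]$ and $\lambda_k\to\lambda$. We claim that
$$\ell_{i'}=(1-\lambda)\ell_i+\lambda\ell_{i''}.\tag{2.9}$$
For small fixed $|h|$ and large $k$, quasiconvexity gives
$$f\big(p_k'+h[(1-\lambda_k)\ell_i+\lambda_k\ell_{i''}]v\big)\le\max\{f(p_k+h\ell_iv),\,f(p_k''+h\ell_{i''}v)\}.$$
By (2.8), $hG_{i'}[(1-\lambda)\ell_i+\lambda\ell_{i''}]\le h+O(h^2)$. Since $h$ can have either sign, (2.9) follows.

Now fix $j$ and consider the points
$$x=x_{k+j},\qquad x'=x_{k+j+1},\qquad x''=x_{k+j+2}+\alpha_{k+j+1}g_{k+j+1}.$$
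Then $x''-x_{k+j+2}\to0$ and $x''-x'=\mu_k(x'-x)$, where $\mu_k=\alpha_{k+j+1}\beta_{k+j}/\alpha_{k+j}$. With $(c_k,c_k')=(1,\mu_k)/(1+|\mu_k|)$, this reads
$$c_k'x-(c_k+c_k')x'+c_kx''=0.$$
The coefficients sum to zero, and the largest modulus among them is at least $1/2$. Division by a coefficient of largest modulus expresses one point as a convex combination of the other two. Passing to further subsequences on which that point has a fixed position in the triple, we see from (2.9) that every cluster point $(c,c')$ of $(c_k,c_k')$ satisfies
$$c(\ell_{j+2}-\ell_{j+1})=c'(\ell_{j+1}-\ell_j).$$
Both differences are nonzero and $|c|+|c'|=1$. Therefore $\mu_k\to(\ell_{j+2}-\ell_{j+1})/(\ell_{j+1}-\ell_j)$.

Put $\omega_k=\alpha_k/|\ell_0-\ell_1|$. Induction on $j$ now gives
$$\frac{\alpha_{k+j}}{\omega_k}\to\frac{\ell_j-\ell_{j+1}}{P_j}.\tag{2.10}$$
The stepsizes are positive, so $P_j$ has the sign of $G_{j+1}-G_j$. We call $j$ *rising* if this sign is positive and *falling* otherwise.

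III. *A convexity inequality.* For all $i,j\ge0$, the limits
$$\nu_{ij}=\lim_kv_{k+i}^Td_{k+j},\qquad H_{ij}=\lim_k\frac{v_{k+i}^T(x_{k+j}-x_{k+i})}{\omega_k}$$
exist and are finite. Indeed, $\nu_{ii}=-A_iG_i$ and $H_{ii}=0$. Since $b_j\ne0$, (1.1) and (2.10) determine the other limits, both forward and backward in $j$, through
$$\nu_{i,j+1}=-G_{j+1}+b_j\nu_{ij},\qquad H_{i,j+1}-H_{ij}=(\ell_j-\ell_{j+1})\nu_{ij}/P_j.\tag{2.11}$$

For $|h|<\rho$, the derivative of $h\mapsto f(x_{k+j}+hv)$ is within $L|h|+o(1)$ of $G_j$. Also $f_{k+i}-f_{k+j}\to0$. For large $k$, this function therefore takes the value $f_{k+i}$ at a point $h=(\ell_j+o(1))(f_{k+i}-f_{k+j})$. Applying (2.5) with $x=x_{k+i}$ and $z=x_{k+j}+hv$, we obtain
$$v_{k+i}^T(x_{k+j}-x_{k+i})\le(\ell_j+o(1))(f_{k+j}-f_{k+i}).$$
The case $i=0$ shows that the nonpositive numbers $(f_{k+j}-f_k)/\omega_k$ are bounded for each $j$. After another diagonal extraction, they converge to numbers $F_j$ satisfying
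$$F_{j+1}\le F_j,\qquad G_jH_{ij}\le F_j-F_i.\tag{2.12}$$

To evaluate $G_jH_{ij}$, choose any $T_0\in\mathbb R$, set $Y_0=0$, and define
$$T_{j+1}=T_j-\frac1{P_{j+1}},\qquad q_j=T_j+\frac{A_j}{P_j},\qquad Y_{j+1}=Y_j+T_j(G_{j+1}-G_j).$$
For fixed $i$, the second relation in (2.11) shows that
$$E_j:=H_{ij}+\ell_j\nu_{ij}/P_j=H_{i,j+1}+\ell_{j+1}\nu_{ij}/P_j.$$
The first relation then gives $E_{j+1}=E_j-1/P_{j+1}$. Since $E_i=-A_i/P_i=T_i-q_i$, we have $E_j=T_j-q_i$ for all $j$. The two expressions for $E_j$ also give
$$G_{j+1}H_{i,j+1}-G_jH_{ij}=(G_{j+1}-G_j)E_j.$$
Summation yields $G_jH_{ij}=Y_j-Y_i-q_i(G_j-G_i)$. With $B_j=F_j-Y_j$, (2.12) becomes
$$B_j\ge B_i-q_i(G_j-G_i)\quad\text{for all }i,j\ge0.\tag{2.13}$$
Adding the same inequality with $i$ and $j$ exchanged, we find
$$(q_j-q_i)(G_j-G_i)\le0.\tag{2.14}$$

IV. *A bound at falling indices.* We show that
$$-\tfrac47\le b_j<0\quad\text{if $j$ is falling.}\tag{2.15}$$
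Put $r=G_{j+1}/G_j\in(0,1)$, $a=A_jG_j^2$, and $e=\lim_kg_{k+j+1}^Td_{k+j}=G_{j+1}\nu_{j+1,j}$. By (1.1), $A_{j+1}=1-b_je/G_{j+1}^2$. Hence
$$q_{j+1}-q_j=-\frac{e/G_{j+1}^2+A_j}{P_j}.$$
The left side is nonnegative by (2.14), and $P_j<0$. Thus $e\ge-r^2a$, and
$$\tau:=\frac{(1-r)a}{a+e}\in\Big(0,\frac1{1+r}\Big].$$
Taking limits in (1.2), we get
$$\lim_k\beta_{k+j}^N=-\frac{G_j^2(1-r)}{a+e}\left(r+\frac{2(1-r)e}{a+e}\right)=-\frac{\tau(2-r-2\tau)}{A_j}.$$
Here $2-r-2\tau\ge r(1-r)/(1+r)>0$, while $\tau(2-r-2\tau)\le2\tau(1-\tau)\le\frac12$. Since $A_j\ge\frac78$, the limit lies in $[-\frac47,0)$. Truncation keeps $b_j$ between this limit and zero, and $b_j\neq0$. This proves (2.15).

In particular, every falling index is followed by a rising one.

V. *The contradiction.* Let $j$ be rising and let $j'\in\{j+1,j+2\}$ be the next rising index. If $j'=j+1$, then $T_j-T_{j'}=1/P_{j'}$. If $j'=j+2$, then $T_j-T_{j'}=(1+b_{j+1})/P_{j'}$. In both cases $0<P_{j'}\le CP_j$, and (2.15) gives
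$$T_j-T_{j'}\ge\frac3{7CP_j}.\tag{2.16}$$
Thus $T_j$ decreases along the rising indices.

Suppose first that it decreases to $-\infty$. By (2.6) and (2.7), $T_j$ and $q_j$ then tend to $-\infty$ along all indices. For each $i$, (2.14) gives $G_j\ge G_i$ for all large $j$. Hence $G_j\to\sup_iG_i$, and $b_j\to0$ by (2.6). This contradicts (2.7).

The limit along the rising indices is therefore finite, and we choose $T_0$ so that it is zero. By (2.16), every rising $j$ satisfies
$$T_j\ge\frac3{7CP_j},\qquad0<q_j\le C'T_j,\qquad C'=1+\tfrac73C^2.$$
It follows that $P_j\to\infty$ along the rising indices. For falling $j$, we have $|P_j|\ge P_{j+1}$ and $T_j=T_{j+1}+1/P_{j+1}$. Hence $q_j\to0$ along all indices.

Let $G_*=\liminf G_i$. Two applications of (2.13) give
$$B_{j+1}\ge B_j-q_j(G_i-G_j)-q_i(G_{j+1}-G_i).$$
Fix $j$ and let $i\to\infty$ along a subsequence with $G_i\to G_*$. We obtain $B_{j+1}-B_j\ge-q_j(G_*-G_j)$. On the other hand, $F_{j+1}\le F_j$ means that $B_{j+1}-B_j\le-T_j(G_{j+1}-G_j)$. For rising $j$, these inequalities imply
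$$0<G_{j+1}-G_j\le C'\max\{G_*-G_j,0\}.$$
The right side tends to zero, so $b_j\to0$ along the rising indices. Together with (2.15), this gives $\limsup|b_j|\le4/7$. Then $P_j\to0$, contrary to (2.7). ∎

**Theorem 2.4.** *Suppose that (A) holds and $f$ is quasiconvex on $\mathcal L$. Consider (1.1)–(1.2) with arbitrary thresholds, including $\psi_k=\infty$ for all $k$. Then $\liminf\|g_k\|=0$ in each of the following cases:*

(a) *Every step satisfies the Wolfe conditions (1.3)–(1.4).*

(b) *The set $\mathcal L$ is bounded and every $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$.*

*In either case, if $\mathcal L$ is bounded and every stationary point in $\mathcal L$ is a global minimizer, then $f_k\to\min f$ and $g_k\to0$.*

*Proof.* Assume that $\inf\|g_k\|>0$. In case (a), Lemma 2.2 gives $\alpha_k\to0$.

In case (b), $g_{k+1}^Td_k=0$, so (1.4) holds. Lemma 2.1 with $z=x_k+a_kd_k/(L\|d_k\|^2)$ gives
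$$f_k-f_{k+1}\ge\frac{a_k^2}{2L\|d_k\|^2}.$$
Therefore $\|d_k\|\to\infty$ and $\alpha_k\le\operatorname{diam}\mathcal L/\|d_k\|\to0$. Both cases contradict Lemma 2.3.

Under the additional assumptions, a subsequence of the iterates converges to a stationary point, which is a minimizer. Monotonicity gives $f_k\to\min f$, and (2.2) gives $g_k\to0$. ∎

Case (a) extends the Wolfe part of [8, Thm. 2.2] from strongly convex to quasiconvex functions. Case (b) with $\psi_k=\infty$ is the unmodified Hestenes–Stiefel or Polak–Ribière–Polyak method.

## 3. Convergence analysis for general functions

The proofs in [6, 8] rest on the observation that, if the gradients stay away from zero, the changes in $u_k=d_k/\|d_k\|$ are square summable. This need not hold for a general threshold, because a negative $\beta_k$ can reverse the direction. We show that, up to these reversals, the changes are in fact summable.

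**Lemma 3.1.** *Suppose that (A) holds. Consider (1.1)–(1.2) with arbitrary thresholds and Wolfe steps, and suppose that $\inf\|g_k\|>0$. Then $\sum1/\|d_k\|<\infty$. Moreover, there is an index $k_0$ such that $\beta_k\ne0$ for $k\ge k_0$ and*
$$\prod_{j=k_0}^k|\beta_j|\to\infty.\tag{3.1}$$
*If $\varepsilon_{k_0}=1$ and $\varepsilon_{k+1}=\varepsilon_k\operatorname{sign}\beta_k$, then $\varepsilon_ku_k$ converges to a unit vector $u$.*

*Proof.* By Lemma 2.2, $\sum\alpha_k<\infty$ and $\|d_k\|\to\infty$. Choose $k_0$ so that $\|d_k\|\ge2\Gamma$ for $k\ge k_0$. For these $k$,
$$|\beta_k|\|d_k\|\ge\|d_{k+1}\|-\Gamma\ge\tfrac12\|d_{k+1}\|,\tag{3.2}$$
so $\beta_k\neq0$. By (2.4) and (A), $|\beta_k|\le CL\alpha_k\|d_k\|$. Hence
$$\frac1{\|d_k\|}\le\left(\frac{2CL\alpha_k}{\|d_{k+1}\|}\right)^{1/2}\le CL\alpha_k+\frac1{2\|d_{k+1}\|}.$$
Summing from $k_0$ to $K$ and rearranging gives
$$\sum_{k=k_0}^K\frac1{\|d_k\|}\le2CL\sum_{k\ge k_0}\alpha_k+\frac1{\|d_{K+1}\|}.$$
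This proves the first assertion. It follows from (3.2) that
$$\prod_{j=k_0}^k|\beta_j|\ge\frac{\|d_{k+1}\|}{\|d_{k_0}\|}\prod_{j=k_0}^k\left(1-\frac\Gamma{\|d_{j+1}\|}\right)\to\infty.$$

Finally, nonzero vectors $p,q$ satisfy
$$\left\|\frac p{\|p\|}-\frac q{\|q\|}\right\|\le\frac{2\|p-q\|}{\|p\|}.\tag{3.3}$$
Taking $p=d_{k+1}$ and $q=\beta_kd_k$ gives $\|\varepsilon_{k+1}u_{k+1}-\varepsilon_ku_k\|\le2\Gamma/\|d_{k+1}\|$, which is summable. ∎

A nonconvergent iteration therefore moves forward and backward in essentially one direction. Between reversals it can travel only about as far as the diameter of the iterates, which limits the growth of $d_k$. Put
$$D_k=\max\{\|x_i-x_j\|:0\le i,j\le k\},$$
and use the convention $\log(1/0)=\infty$.

**Theorem 3.2.** *Suppose that (A) holds, and consider (1.1)–(1.2) with Wolfe steps. If $\theta_k\in[0,1)$ and $\beta_k\ge-\theta_k$ for all large $k$, then*
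$$\liminf_{k\to\infty}\|g_k\|\le\frac{3L}{1-\sigma}\limsup_{k\to\infty}\frac{D_k}{\min\{k,\log(1/\theta_k)\}}.\tag{3.4}$$

*Proof.* We may assume that the left side is positive, so that Lemma 3.1 applies. Choose $0<\gamma<\liminf\|g_k\|$ and $\lambda\in(0,1)$, and set $c=3L/((1-\sigma)\gamma)$. By (2.3) and Lemma 3.1, we can increase $k_0$ so that, for $k\ge k_0$,
$$|\beta_k|\le e^{c\|s_k\|-1},\qquad\varepsilon_ku^Ts_k\ge\lambda\|s_k\|,\qquad\beta_k\ge-\theta_k.$$

I. *Growth between reversals.* Suppose that $k_0\le i\le k$ and $\beta_j>0$ for $i\le j<k$. The signs $\varepsilon_i,\dots,\varepsilon_k$ agree, so $\lambda\sum_{j=i}^{k-1}\|s_j\|\le\|x_k-x_i\|$. Consequently,
$$\prod_{j=i}^{k-1}\beta_j\le\exp\left(\frac c\lambda\|x_k-x_i\|-(k-i)\right).\tag{3.5}$$

II. *Finitely many reversals.* Suppose that $\beta_j>0$ for all $j\ge i$, for some $i\ge k_0$. By (3.1), the product in (3.5) is at least 1 for large $k$. Thus
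$$\liminf_{k\to\infty}\frac{\|x_k-x_0\|}k\ge\frac\lambda c.\tag{3.6}$$

III. *Infinitely many reversals.* Otherwise, divide the indices from $k_0$ onward into consecutive blocks $\{i,\dots,k\}$ in which only the last parameter $\beta_k$ is negative. By (3.1), infinitely many blocks satisfy $\prod_{j=i}^k|\beta_j|\ge1$. For each of them, (3.5) gives $1\le\theta_k\exp(cD_k/\lambda)$. Thus
$$\frac{D_k}{\log(1/\theta_k)}\ge\frac\lambda c$$
for infinitely many $k$.

In both cases, the limit superior in (3.4) is at least $\lambda(1-\sigma)\gamma/(3L)$. Let $\lambda$ increase to 1 and $\gamma$ increase to $\liminf\|g_k\|$. ∎

We call a threshold *monotone* if $\psi_k=\psi(\|d_k\|,\|g_k\|)$, where $\psi:(0,\infty)^2\to[0,\infty]$ is nonincreasing in each argument.

**Corollary 3.3.** *Suppose that (A) holds, and consider (1.1)–(1.2) with Wolfe steps.*

(a) *If the iterates have finite diameter $D$ and $\liminf\beta_k\ge-\theta$ with $0\le\theta<1$, then*
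$$\liminf\|g_k\|\le\frac{3LD}{(1-\sigma)\log(1/\theta)}.$$

(b) *If the iterates are bounded and the threshold is monotone with*
$$\lim_{t\to\infty}\psi(t,s)=0\quad\text{for every }s>0,\tag{3.7}$$
*then $\liminf\|g_k\|=0$.*

(c) *For the threshold (1.5), or for $\psi_k=0$, either $\liminf\|g_k\|=0$ or $\liminf\|x_k\|/k>0$.*

*Proof.* For (a), apply Theorem 3.2 with a constant $\theta_k=\theta'\in(\theta,1)$ and let $\theta'$ decrease to $\theta$.

For (b) and (c), suppose that $\gamma=\inf\|g_k\|>0$, so that $\|d_k\|\to\infty$. In case (b), $\psi_k\le\psi(\|d_k\|,\gamma)\to0$, and (a) with $\theta=0$ gives a contradiction. In case (c), $\beta_k<0$ implies $\|d_{k+1}\|\le\Gamma+1/\min\{\eta,\gamma\}$. This can happen only finitely often, so (3.6) holds. ∎

The threshold (1.5) is monotone and satisfies (3.7). Each of (b) and (c) therefore contains [8, Thm. 3.2]. Part (b) also covers much weaker thresholds, such as $\psi_k=1/\log\log(3+\|d_k\|)$.

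## 4. Sharpness of the convergence conditions

We now construct examples that match (3.4). As in [2, 10, 14], we prescribe the iteration first and fit a function to it afterward. Between reversals, the gradients are orthogonal to the preceding step and alternate from side to side, as they do in the escaping orbit of [5]. The task here is to combine this growth with reversals so that the diameter is logarithmic in $1/\theta_k$ while the Lipschitz constant is independent of $\theta_k$.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $L,\gamma>0$, let $\theta_k\in(0,1/8]$ be nonincreasing, and let each threshold $\psi_k\in[\theta_k,\infty]$ be any function of $g_0,\dots,g_{k+1}$. Then there exist a bounded function $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient and a run of (1.1)–(1.2) such that*
$$f_{k+1}-f_k=\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k=0\qquad(k\ge0),\tag{4.1}$$
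$$\|g_0\|\le\gamma\le\|g_k\|\le2\gamma,\qquad D_k\le\frac{C_0\gamma}L\min\{k,\log(1/\theta_k)\}\qquad(k\ge1).\tag{4.2}$$
*If $\theta_k=\theta$ for all $k$, then also $\operatorname{diam}\mathcal L\le C_0(\gamma/L)\log(1/\theta)$.*

By (4.1), the steps satisfy the Wolfe conditions, even in their strong form, for all $0<\delta\le\sigma<1$. They are stationary points along the search lines, though not necessarily minimizers.

*Proof.* It suffices to take $\gamma=1$ and obtain an absolute Lipschitz constant $C_1$. Indeed, replacing $f(x)$ by $\gamma bf(x/b)$ with $b=C_1\gamma/L$ multiplies gradients and directions by $\gamma$, multiplies distances by $b$, and leaves $\beta_k^N$ unchanged. The class of admissible threshold rules is invariant under this change. In the rest of the proof, $C$ denotes absolute constants.

I. *A walk on the line.* Put $m_k=1+\lceil5\log(1/\theta_k)\rceil$. Since $5\log(3/2)>2$,
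$$\theta_k(3/2)^{m_k-1}\ge1/\theta_k\ge8.\tag{4.3}$$
Define sites $z_k$ and signs $\varepsilon_k$, starting from $z_0=0$ and $\varepsilon_0=1$. Whenever $z_k$ is an integer, proceed as follows.

- If $\varepsilon_kz_k<m_k$, set $z_{k+1}=z_k+\varepsilon_k$ and $\varepsilon_{k+1}=\varepsilon_k$.
- Otherwise call $k$ a *turn*, and set $z_{k+1}=z_k+\varepsilon_k/3$, $z_{k+2}=z_k-\varepsilon_k$, and $\varepsilon_{k+1}=\varepsilon_{k+2}=-\varepsilon_k$.

Then $\frac13\le\varepsilon_k(z_{k+1}-z_k)\le\frac43$ and $|z_k|\le m_k+\frac13$. Let $i(k)$ be the number of turns with index less than $k$. The sites with a given value of $i(k)$ are distinct. Each turn $k$ is immediately preceded by at least $m_k-1$ positive indices that are not turns.

Put $W_k=2\cos\pi z_k$, so that $|W_k|\in\{1,2\}$. The ratio $r_k=W_{k+1}/W_k$ equals $1/2$ at a turn, and equals $-1$ or $-2$ otherwise.

II. *Gradients and directions.* Let $J$ be rotation by a right angle. Choose $g_0$ with $\|g_0\|=1/50$, put $d_0=-g_0$, and define recursively
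$$p_k=\varepsilon_kd_k/\|d_k\|,\qquad g_{k+1}=W_{k+1}Jp_k,$$
with $d_{k+1}$ given by (1.1)–(1.2). These formulas do not involve the stepsizes. They give $g_{k+1}^Td_k=0$ and $d_k^Ty_k=-g_k^Td_k=\|g_k\|^2$.

We claim that, for $k\ge1$,
$$\|d_k\|\ge200\cdot4^{i(k)}(7/6)^{k-1},\qquad\operatorname{sign}\beta_{k-1}=\varepsilon_{k-1}\varepsilon_k.\tag{4.4}$$
This holds for $k=1$ because $\beta_0=10^4$. Suppose that it holds through index $k$. By orthogonality,
$$p_k^Tp_{k-1}=\left(1-\|g_k\|^2/\|d_k\|^2\right)^{1/2}\ge\tfrac34,\qquad\beta_k^N=r_k(r_k-p_k^Tp_{k-1}),$$
and $\|d_{k+1}\|\ge|\beta_k|\|d_k\|$. If $k$ is not a turn, then $\beta_k\ge7/4$, which gives (4.4) at $k+1$. If $k$ is a turn, then $\beta_k^N\le-1/8$ and hence $\beta_k\le-\theta_k$. With $l=k-m_k+1$, we have $l\ge1$ and $i(l)=i(k)$. By (4.3),
$$\|d_{k+1}\|\ge\theta_k(7/4)^{m_k-1}\|d_l\|\ge8\cdot200\cdot4^{i(k)}(7/6)^{k-1}.$$
Since $8\ge4\cdot\frac76$, the induction is complete.

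By (3.3), $\|p_k-p_{k-1}\|\le4/\|d_k\|$. Thus $p_k$ converges to a unit vector $e_1$, and
$$\|p_k-e_1\|\le\tfrac17\,4^{-i(k+1)}(6/7)^k\qquad(k\ge0).\tag{4.5}$$
We use coordinates $(\xi,\zeta)$ in the basis $e_1$, $e_2=Je_1$.

III. *Points and function values.* Define
$$\xi_k=z_k+\frac{2^{-i(k)}}{10},\qquad\alpha_k=\frac{\xi_{k+1}-\xi_k}{e_1^Td_k}.$$
The numerator has sign $\varepsilon_k$ and modulus at most $3/2$, and $e_1^Tp_k\ge6/7$. Hence $0<\alpha_k\|d_k\|\le2$. Put
$$\zeta_k=-\sum_{j\ge k}\alpha_je_2^Td_j,\qquad x_k=(\xi_k,\zeta_k),\qquad f_k=\sum_{j\ge k}\alpha_j\|g_j\|^2.$$
By (4.4) and (4.5), the series converge, with
$$|\zeta_k|\le2\cdot4^{-i(k)},\qquad0<f_k\le4^{-i(k)}.\tag{4.6}$$
These data satisfy $x_{k+1}=x_k+\alpha_kd_k$ and (4.1). Also $D_k\le\min\{2k,\,2m_k+5\}$, which gives (4.2).

IV. *The objective function.* Let $F_0(\xi,\zeta)=2\zeta\cos\pi\xi$ and $\rho_k=2^{-i(k)}/40$. By (4.5) and (4.6), the residuals $c_k=f_k-F_0(x_k)$ and $h_k=g_k-\nabla F_0(x_k)$ satisfy
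$$|c_k|\le C\rho_k^2,\qquad\|h_k\|\le C\rho_k.$$
For the second bound with $k\geq1$, note that both $g_k$ and $\nabla F_0(x_k)$ are within $C2^{-i(k)}$ of $W_ke_2$. For $k=0$ it is immediate.

The closed discs with centers $x_k$ and radii $\rho_k$ are disjoint. Indeed, if $z_k\ne z_l$, then $|\xi_k-\xi_l|\ge\frac13-\frac1{10}>\rho_k+\rho_l$. If $z_k=z_l$ and $i(k)<i(l)$, then $|\xi_k-\xi_l|\ge2^{-i(k)}/20>\rho_k+\rho_l$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$. Define
$$F(x)=F_0(x)+\sum_{k\ge0}\chi\!\left(\frac{\|x-x_k\|}{\rho_k}\right)\left(c_k+h_k^T(x-x_k)\right).$$
The $k$th summand, its gradient, and its Hessian are bounded by $C\rho_k^2$, $C\rho_k$, and $C$, respectively. The supports are disjoint, so every partial sum has a $C$-Lipschitz gradient. A bounded set meets only finitely many discs whose radius exceeds a given positive number. Hence the series and its gradient converge uniformly on bounded sets.

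It follows that $F$ is continuously differentiable, with $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$. On the strip $|\zeta|\le4$, both $F$ and $\nabla F$ are bounded by $C$, and $\nabla F$ is $C$-Lipschitz.

Finally, let $M=\sup|\xi_k|$ and set
$$\phi(\xi,\zeta)=\chi(|\zeta|-2)\,\chi(|\xi|-M),\qquad f=\phi F+(1-\phi)(f_0+1),$$
where the second factor of $\phi$ is 1 if $M=\infty$. Then $f$ is bounded, its gradient is Lipschitz on $\mathbb R^2$ with an absolute constant, and $f=F$ near each $x_k$. The level set $\mathcal L$ lies in $\{|\xi|\le M+1,\ |\zeta|\le3\}$. When $\theta_k$ is constant, $M\le m_0+1$, which proves the last assertion. ∎

**Corollary 4.2.** *Fix $0<\delta\le\sigma<1$, and consider all runs of (1.1)–(1.2) with Wolfe steps, in all dimensions, on functions satisfying (A) with a bounded level set.*

(a) *A monotone threshold gives $\liminf\|g_k\|=0$ in every such run if and only if (3.7) holds.*

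(b) *For a constant threshold $\theta\in(0,1/8]$, let $S$ be the supremum of $\liminf\|g_k\|$ over the runs with Lipschitz constant $L$ and $\operatorname{diam}\mathcal L\le D$. Then*
$$\frac1{C_0}\,\frac{LD}{\log(1/\theta)}\le S\le\frac3{1-\sigma}\,\frac{LD}{\log(1/\theta)}.$$

*Proof.* Sufficiency in (a) and the upper bound in (b) follow from Corollary 3.3.

If (3.7) fails at $s=s_0$, monotonicity gives $\theta\in(0,1/8]$ such that $\psi(t,s)\ge\theta$ for all $t>0$ and $s\le s_0$. Apply Theorem 4.1 with $\gamma=s_0/2$, $\theta_k=\theta$, and threshold $\max\{\psi(\|d_k\|,\|g_k\|),\theta\}$. This rule is admissible because the gradients determine $d_k$ recursively. All gradients in the resulting run have norm at most $s_0$, so it is a nonconvergent run for the original threshold.

The lower bound in (b) follows from Theorem 4.1 with $\gamma=LD/(C_0\log(1/\theta))$. ∎

## 5. Conclusions

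For objectives that are bounded below and have a Lipschitz gradient on the level set, the Hager–Zhang method with Wolfe steps and $\beta_k\ge-\theta_k>-1$ converges whenever the diameter of its iterates is $o(\min\{k,\log(1/\theta_k)\})$. For every nonincreasing sequence $\theta_k\in(0,1/8]$, this statement becomes false if $o$ is replaced by $O$. On bounded level sets, the monotone thresholds that guarantee convergence are exactly those satisfying (3.7). For quasiconvex objectives, neither truncation nor a bounded level set is needed.

These results are asymptotic and, apart from the last assertion of Theorem 2.4, concern the limit inferior of the gradient norms. They do not cover the Goldstein or approximate Wolfe line searches of [8]. We have not determined the best constant in (3.4).
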